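# On Finite-State Merging Strategies of RPNI with Folding: A Decidable Trichotomy with Exact Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** RPNI scans the prefixes of the positive examples in a fixed total order, its state-merging strategy (SMS), and merges each one with the first compatible earlier state. Numai and Kobayashi asked which SMSs guarantee identification in the limit when nondeterminism is folded away after every merge. We answer this question for all automatic SMSs, that is, orders recognized by a synchronous two-tape finite automaton, over a fixed alphabet of at least two letters. We also determine how many examples each such SMS needs. Either identification fails, or the smallest characteristic samples for targets with $n$ states have, in the worst case, $2^{\Theta(n)}$ examples or $\Theta(n^k)$ examples for an integer $k\ge2$. The case and the exponent are computable from the automaton defining the SMS. All three cases and all exponents $k\ge 2$ occur.

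## 1 Introduction

The RPNI algorithm of Oncina and García [1] learns regular languages in Gold's framework of identification in the limit [2]. It builds the prefix tree of the positive examples, visits its states in length-lexicographic order, and merges states whenever the negative examples permit. It is correct as soon as its input contains a *characteristic sample* of polynomial size, in the sense of [4, 5].

Numai and Kobayashi [3] proposed treating the order as a parameter, the *state-merging strategy (SMS)*. They studied a version of RPNI that allows nondeterministic intermediate automata. As an open problem, they asked for the successful SMSs of the version that removes nondeterminism after each merge [7, 8], an operation called *folding*. One of their motives was that the choice of an SMS affects the efficiency of convergence.

In this paper we settle both convergence and its cost for RPNI with folding, for every SMS that a finite automaton can evaluate. We first show that an automatic SMS guarantees identification exactly when it is *local*: every long word is scanned after some prefix that is only boundedly shorter. We then attach to each local automatic SMS a computable *rank* $e\in\{0,1,2,\dots,\infty\}$. The worst-case number of examples in a smallest characteristic sample is $\Theta(n^{e+2})$ for finite $e$, and $2^{\Theta(n)}$ otherwise.

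Thus no automatic SMS has a cost such as $n^{5/2}$ or $n^{\log n}$. The length-lexicographic order is optimal up to a constant factor. The lexicographic (depth-first) order identifies every regular language but needs exponentially many examples.

The closest earlier work on the cost of a merging order is by de la Higuera, Oncina and Vidal [6]. In their framework, data-independent algorithms have polynomial characteristic samples, while data-dependent ones may need exponential ones. García et al. proved a polynomial bound for the Blue-Fringe algorithm [9] and gave a sufficient condition for such bounds [10]. In these frameworks the next state is chosen among the successors of states already fixed. Under an SMS in the sense of [3], a merged state is visited when its least member is scanned. Additional examples can change that member, which is why a fixed order can be expensive. We know of no earlier result giving matching bounds for all strategies in such a class.

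## 2 Preliminaries

We follow the notation of [3] where possible. The alphabet $\Sigma$ is fixed and contains distinct letters $a,b$. Implied constants depend only on $\Sigma$ and the SMS.

### 2.1 Finite Automata

The empty word is $\lambda$. For a language $L$, let $Pr(L)$ be its set of prefixes and let $T_L(u)=\{v\mid uv\in L\}$. Words in $Pr(L)$ are *live*. We write $u\sim_L v$ if $T_L(u)=T_L(v)$, and $[u]$ for the class of $u$. The *size* of a regular language is its number of classes. A word $z$ *separates* $[u]$ and $[v]$ if exactly one of $uz,vz$ belongs to $L$. If $L$ has size $n$, any two classes are separated by a word shorter than $n$. The prefix tree automaton of a finite set $X$ is $PT(X)$.

For a right congruence $\theta$ on $\Sigma^*$, let $\theta\vee(u,v)$ be the least right congruence containing $\theta$ and $(u,v)$. Let $\theta_L(X)$ be the least right congruence containing all pairs $u\sim_L v$ with $u,v\in X$.

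A language is *sparse* if it has $O(n^d)$ words of length at most $n$ for some integer $d\ge0$. The least such $d$ is its *degree*. A *pattern with $k$ loops* is a language
$$u_0t_1^*u_1\cdots t_k^*u_k$$
in which each $t_j$ is nonempty and each $u_j$ with $j\ge1$ begins with a letter different from the first letter of $t_j$, except that $u_k$ may be empty. For $k\ge 1$, the pattern is *open* if $u_k=\lambda$ and *closed* otherwise. It has degree $k$. A closed pattern is prefix-free. In an open pattern, two prefix-comparable words differ by a power of $t_k$.

We use the following standard alternative [12]. A regular language either is a finite union of patterns, or contains $u_0\{t_1,t_2\}^*u_1$ for distinct words $t_1,t_2$ of equal length. The alternative is effective. In the first case the cycles of a trim DFA are disjoint, and our normal form results from attaching each cycle at the state where an accepting path leaves it or ends.

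### 2.2 Automatic Orders

The convolution $u\otimes v$ writes $u$ and $v$ on two tracks and pads the shorter word with $\#$. A relation is *automatic* [13] if a complete DFA $M$ accepts the convolutions of exactly its pairs. Let $m$ be the number of states of $M$, and let $D(u)$ be the state reached on $u\otimes u$.

The *type* of $v$ is the pair of state transformations induced by $v\otimes\lambda$ and $\lambda\otimes v$. Types form a finite monoid. For an automatic total order $\prec$ we have:

**(T)** If $|p|\ge|g|$ and $v,v'$ have the same type, then $pv\prec g$ if and only if $pv'\prec g$.

The first lemma is a form of the known comb argument (see [11]).

**Lemma 1.** *Let $\rhd$ be an automatic relation over any finite alphabet. Suppose that distinct words $u_1,u_2,\dots$ satisfy $u_i\rhd u_j$ for all $i<j$. Then there are $x,y,z$, with $y\ne\lambda$, such that $xy^iz\rhd xy^{i+1}z$ for all $i\ge0$.*

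*Proof.* By König's lemma, pass to a subsequence $u_i=x_iz_i$ in which $x_i$ is a proper prefix of $x_{i+1}$ and $|u_i|\le|x_{i+1}|$. We may also assume that $D(x_i)$ and the type of $z_i$ are constant. Put $x=x_1$, $xy=x_2$ and $z=z_1$. The automaton reaches the same state on $xz\otimes xyz$ as on $u_1\otimes u_2$, so $xz\rhd xyz$. The equality $D(xy)=D(x)$ gives the claim for every $i$. □

For the rest of the paper, $\prec$ is an automatic total order on $\Sigma^*$. A sequence in a set $U$ is *coinitial* in $U$ if every word of $U$ is preceded by one of its terms.

**Lemma 2.** *Let $U\neq\emptyset$ be accepted by a DFA with $n$ states. Either $U$ has a least element, of length $O(n)$, or it contains a decreasing coinitial sequence $xy^iz$ with $|xyz|=O(n)$.*

*Proof.* Call a factorization $xyz\in U$ *pumpable* if $y\ne\lambda$, $D(x)=D(xy)$, and the DFA reaches the same state on $x$ and $xy$. The sequence $xy^iz$ then lies in $U$ and is strictly monotone. Every word of $U$ of length at least $nm$ has such a factorization with $|xy|\le nm$. A least element has none, which proves the first bound.

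Suppose that there is no least element. Take any $u\in U$ below all words of $U$ shorter than $nm$. Choose a pumpable factorization with $|xy|\le nm$, delete $y$ if its sequence is increasing, and repeat. The words decrease, so they remain long. We end at a word $xyz\preceq u$ whose sequence is decreasing.

Replace $z$ by a word $z'$ of length $O(n)$ that has the same type and leads from the state of $x$ to the same state. By (T), $xy^iz'\prec u$ for large $i$. Only finitely many monotone sequences arise in this way, and together they go below every word of $U$. One of them is therefore coinitial, and it must be decreasing. □

**Lemma 3.** *Let $xy^iz$ be decreasing, and let $W$ be accepted by an NFA with $N$ states. If some term precedes all words of $W$, then so does every term with $i\ge(N+1)m$.*

*Proof.* The set of $i$ such that $w\preceq xy^iz$ for some $w\in W$ is finite. It is accepted, in unary, by an NFA with $(N+1)m$ states. This NFA guesses $w$ and simulates $M$ and the automaton for $W$, with one extra state recording that $w$ has ended. Each transition processes one copy of $y$. The initial and final states account for $x$, and for $z$ and the rest of $w$, respectively. An NFA for a finite language accepts only words shorter than its number of states. □

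### 2.3 IIL Framework

A *sample* of $L$ is a pair $S=(S_+,S_-)$ of finite sets with $S_+\subseteq L$ and $S_-\cap L=\emptyset$. We write $C\sqsubseteq S$ for componentwise inclusion. A learner *identifies $L$ in the limit* if, on every enumeration of all words with their labels, all but finitely many of its outputs accept $L$. The class of regular languages is $\mathcal{REG}$.

A sample $C$ of $L$ is *characteristic* if the output accepts $L$ on every sample $S\sqsupseteq C$ of $L$. A learner whose output depends only on the current sample identifies $L$ exactly when $L$ has a characteristic sample. Indeed, if there is none, we can alternately present the next word of $\Sigma^*$ and finitely many examples that make the output wrong.

## 3 Local Orders and Their Ranks

### 3.1 Local Orders

The order is *$K$-local*, for $K\ge1$, if every word $w$ with $|w|\ge K$ has a prefix $p\prec w$ with $|w|-|p|\le K$. It is *local* if it is $K$-local for some $K$. Iterating the definition gives:

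**(L)** Among any $K$ consecutive prefixes of $w$, at least one is $\preceq w$.

**Lemma 4.** *Locality is decidable, and a valid $K$ is computable when one exists. If $\prec$ is not local, there are $x,y,z$ with $|y|\ge2$ such that each word $xy^iz$ precedes all its proper prefixes of length at least $|x|$.*

*Proof.* Call $(p,v)$ a *descent* if $pv\prec pv'$ for every proper prefix $v'$ of $v$. The order is local exactly when $|v|$ is bounded over all descents.

A DFA with $O(m^2)$ states recognizes descents, written with a separator between $p$ and $v$. It stores $D(pv)$ and the state of $M$ on $pv\otimes u$, where $u$ is the least word $pv'$ read so far. These data suffice to detect when the next letter produces a new minimum. Boundedness is therefore decidable, with a computable bound. In the unbounded case, pump inside $v$ and square the pumped factor. □

### 3.2 Cuts

In the rest of this section, $\prec$ is $K$-local.

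A *cut* is a downward closed set $I$ whose complement is nonempty and has no least element. A sequence *tends to* $I$ if its terms lie outside $I$ and every word outside $I$ is preceded by all but finitely many terms. A pair $(p,v)$ *avoids* $I$ if $pv'\notin I$ for every prefix $v'$ of $v$. Define
$$V_I=\{v\mid \text{there are }p_0,p_1,\dots\text{ such that each }(p_i,v)\text{ avoids }I\text{ and }p_iv\text{ tends to }I\}.$$
We call $(p_i)$ a *witness* for $v$. Informally, $V_I$ consists of the paths that new examples can make the learner follow before it scans any old state outside $I$.

The *kind* of $v$ is the set of words having the same type and the same first $K$ letters as $v$. A word shorter than $K$ is alone in its kind. There are finitely many kinds, and each is regular.

**Lemma 5.** *Suppose that the pairs $(p_i,v_i)$ avoid $I$, that $p_iv_i$ tends to $I$, and that all $v_i$ have the same kind. Then $(p_i)$ is a witness for every word of that kind. If these words begin with $h$, where $|h|=K$, then $p_ih\Sigma^*\cap I=\emptyset$.*

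*Proof.* There is nothing to prove for words shorter than $K$. Otherwise, by (L), every word of $p_ih\Sigma^*$ is $\succeq p_ih'$ for some prefix $h'$ of $h$. Since $p_ih'\notin I$, the last assertion follows.

If some $p$ occurred infinitely often among the $p_i$, a fixed word $ph'\notin I$ would be $\preceq p_iv_i$ infinitely often. This is impossible, so $|p_i|\to\infty$. Now (T) shows that $p_iv$ tends to $I$ for every $v$ of the given kind. □

Consequently, each $V_I$ is a union of kinds. It is regular, and only finitely many different languages $V_I$ occur.

### 3.3 Ranks

The *rank* $\mathrm{rk}(V)$ of a sparse regular language $V$ is the least degree of a sparse regular language $H$ such that
$$V\subseteq Ht^*\qquad\text{for some nonempty word }t.$$
A regular language that is not sparse has rank $\infty$. For example, $a^*$ has rank 0, whereas $a^*b$ and $a^*\cup b^*$ have rank 1. The *rank of the order* is
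$$e(\prec)=\max_I\ \mathrm{rk}(V_I),$$
with value 0 if there are no cuts.

**Lemma 6.** *Let $V$ be sparse and regular, and let $k\ge1$. Then $\mathrm{rk}(V)\ge k$ if and only if $V$ contains a closed pattern with $k$ loops, or two open patterns with $k$ loops whose last loops do not commute. The rank is computable.*

*Proof.* Decompose $V$ into patterns. A pattern with more than $k$ loops contains a closed one with $k$ loops. Suppose that the decomposition supplies neither of the stated configurations. Then all its patterns have at most $k$ loops, those with $k$ loops are open, and their last loops are powers of one word $t$. Deleting these last loops gives $H$ of degree less than $k$ with $V\subseteq Ht^*$.

Conversely, suppose that $V\subseteq Ht^*$ with $H$ of degree less than $k$. The words of $V$ of length at most $n$ are covered by $O(n^{k-1})$ sets $ut^*$. Each such set contains at most one word of a closed pattern. It also contains at most one word of an open pattern whose last loop does not commute with $t$. Either configuration supplies such a pattern with $\Omega(n^k)$ words of length at most $n$, a contradiction.

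Thus the rank can be read from the decomposition. □

We can *normalize* the patterns in Lemma 6. Replace every loop by a sufficiently long power of idempotent type, and unroll it once. Each pattern then lies in one kind and has $|u_0|>K$. In the open case, choose the powers so that the two last loops have equal length. They are then distinct words.

Call two kinds, possibly equal, *compatible* if some $V_I$ contains both.

**Lemma 7.** *If $\kappa,\hat\kappa$ are compatible, there is a cut $I$ for which all words of $\kappa$ have a witness $p_i=xy^iz$ and all words of $\hat\kappa$ have a witness $\hat p_i=\hat x\hat y^i\hat z$, where $|y|=|\hat y|>0$. Moreover, $e(\prec)$ is computable from $M$.*

*Proof.* Fix $v\in\kappa$ and $\hat v\in\hat\kappa$. Write $(p,\hat p)\rhd(q,\hat q)$ if both $qv$ and $\hat q\hat v$ precede all words $pv'$ and $\hat p\hat v'$, where $v'$ and $\hat v'$ range over the prefixes of $v$ and $\hat v$. This relation is transitive and irreflexive. It is effectively automatic when pairs are encoded by convolution.

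Witnesses for a common cut yield an infinite $\rhd$-chain by passing to a subsequence. Conversely, an infinite chain $(p_i,\hat p_i)$ gives witnesses for the cut
$$I=\{u\mid u\prec p_iv\text{ for all }i\}.$$
Apply Lemma 1 to such a chain. The pumped factor contains no padding, since otherwise one component of the chain would be constant. Together with Lemma 5, this proves the first assertion.

It is decidable whether an automatic relation has distinct words $u_1,u_2,\dots$ with $u_i\rhd u_j$ for all $i<j$ [11, Theorem 2.2]. Hence compatibility is decidable. A non-sparse $V_I$ contains a non-sparse kind. By this observation and by normalization, $e(\prec)$ is the maximum of $\mathrm{rk}(\kappa\cup\hat\kappa)$ over compatible kinds, or 0 if there are none. □

## 4 RPNI with Folding

A right congruence is *consistent* with $S$ if it identifies no word of $S_+$ with a word of $S_-$.

> **Algorithm 1** RPNI with folding
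>
> **Input:** a sample $S$ and a total order $\prec$.
>
> 1. Let $P=Pr(S_+)=\{w_0\prec w_1\prec\cdots\}$, and let $\theta$ be equality.
> 2. Scan $w_1,w_2,\dots$ in order. If $w_i$ is $\theta$-equivalent to an earlier word of $P$, do nothing. Otherwise find the least $j<i$, if any, such that $\theta\vee(w_j,w_i)$ is consistent with $S$, and replace $\theta$ by this congruence.
> 3. Return $PT(S_+)/\theta$, or an automaton for $\emptyset$ if $S_+$ is empty.

This is the usual merge-and-fold procedure. Folding repeatedly merges the targets of equally labelled transitions with a common source, and each such step is forced in a right congruence. Conversely, attach a full infinite tree at each missing transition of the folded automaton. The result is deterministic and identifies all the chosen pairs. Two words therefore reach the same state in it exactly when they are $\theta$-equivalent. In particular, $PT(S_+)/\theta$ accepts exactly the words that are $\theta$-equivalent to a positive example.

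Let $\chi(L)$ be the least number of examples in a characteristic sample of $L$ for Algorithm 1, or $\infty$ if there is none. Let $\chi(n)$ be the maximum of $\chi(L)$ over languages of size at most $n$.

Write $P_w=\{u\in P\mid u\prec w\}$. A merge of $r$ and $w$ is *correct* if $r\sim_Lw$.

**Lemma 8.** *Let $S$ be a sample of $L$.*

*(a) If all merges before the scan of $w$ are correct, then $\theta=\theta_L(P_w)$ at that time. If all merges are correct, then $\theta=\theta_L(P)$ at the end.*

*(b) If the output accepts $L$, then all merges are correct.*

*(c) Suppose that the output accepts $L$, that $w\in P$, and that no word of $P_w$ is $\sim_L$-equivalent to $w$. For every $r\in P_w$, the congruence $\theta_L(P_w)\vee(r,w)$ is inconsistent with $S$. In particular, $S$ is not a sample of any language $L'$ such that $r\sim_{L'}w$ and $\sim_L$-equivalent words of $P_w$ are $\sim_{L'}$-equivalent.*

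*Proof.* As long as $\theta\subseteq{\sim_L}$, every correct merge is consistent. A scanned word that has an earlier equivalent is therefore already identified with an earlier word, or is merged with one. Induction gives (a).

Merged words reach the same state of the deterministic output, which gives (b).

In (c), a consistent candidate would cause an incorrect merge. For a language $L'$ as described, the congruence would be contained in $\sim_{L'}$ and hence consistent. □

## 5 Classification of Automatic SMSs

The goal of this section is the following theorem.

**Theorem 1.** *Let $\prec$ be an automatic total order over a fixed alphabet of at least two letters. Exactly one of the following holds.*

1. *The order is not local, and Algorithm 1 does not identify $\mathcal{REG}$ in the limit.*
2. *The order is local, $e(\prec)=\infty$, and $\chi(n)=2^{\Theta(n)}$.*
3. *The order is local, $e=e(\prec)$ is finite, and $\chi(n)=\Theta(n^{e+2})$.*

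*In cases 2 and 3 the algorithm identifies $\mathcal{REG}$, and the upper bounds are attained with examples of length $O(n^2)$. The case and the rank are computable from an automaton for $\prec$. Every case and every finite rank occurs.*

### 5.1 Definitions and Notation

In Sections 5.1 and 5.2, the order is $K$-local and $L$ has size $n$. For a class $q$ of $\sim_L$, let $I_q$ be the set of words preceding all words of $q$. These sets form a chain under inclusion. If $q$ has no least element, then $I_q$ is a cut.

**Lemma 9.** *Each class $q$ contains a word $f_q$, called its anchor, of length $O(n^2)$ with the following properties.*

1. *If $I_q\subsetneq I_{q'}$, then $f_q\in I_{q'}$.*
2. *If $q$ has a least element, it is $f_q$. Otherwise, whenever $(p,v)$ avoids $I_q$ and $pv\preceq f_q$, we have $v\in V_{I_q}$.*

*Proof.* A least element satisfies property 1 and is short by Lemma 2. Otherwise take the sequence $xy^iz$ of that lemma, which tends to $I_q$. If $I_q\subsetneq I_{q'}$, some term precedes all words of $q'$. By Lemma 3, this holds from an index $O(n)$ onwards.

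For property 2, put
$$W=\{pv\mid (p,v)\text{ avoids }I_q\text{ and }v\notin V_{I_q}\}.$$
Some term precedes all words of $W$. Otherwise a sequence of words $p_iv_i$ from this definition would tend to $I_q$. Infinitely many $v_i$ would have the same kind, contrary to Lemma 5.

A word $u$ belongs to $I_q$ exactly when $u\prec xy^iz$ for all large $i$. A DFA can test this by running $M$ on $u$ against $xy^\omega$ while storing its position in $xy$. It has $O(n)$ states. The finitely many languages $V_I$ have DFAs of bounded size, so $W$ has an NFA with $O(n)$ states. Lemma 3 again gives an index $O(n)$. A term of sufficiently large index $O(n)$ satisfies both properties and has length $O(n^2)$. □

A class $q$ is *pending at $w$* if $w\notin I_q$ and $w\preceq f_q$. By property 1, all classes pending at $w$ have the same set $I_q$. If there is a pending class and this set is a cut $I$, put $V(w)=V_I$. Otherwise put $V(w)=\emptyset$. For $u\prec w$ we have:

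**(P)** If $[u]$ is not pending at $w$, then $f_{[u]}\prec w$. If it is pending at $w$, then it is also pending at $u$, and $V(u)=V(w)$.

The next lemma saves the factor $n$ that is needed for a tight bound. Fix a nonempty word $t$. Starting from a class $s$, iteration of $s\mapsto s\cdot t$ enters a cycle after $\mathrm{dep}(s)$ steps. Let $\mathrm{cyc}(s)$ be the length of that cycle, and put
$$\ell(s)=\mathrm{dep}(s)+2K\,\mathrm{cyc}(s).$$
The sets below resemble the harmonized state identifiers of conformance testing [14]. Here one set serves a whole orbit.

**Lemma 10.** *For fixed $t$, there are sets $Z_s$, each with $O(n)$ words of length $O(n)$, having the following property. If $i\le\ell(s)$, $i'\le\ell(s')$ and $s\cdot t^i\ne s'\cdot t^{i'}$, then some word $z$ separating these two classes satisfies $t^iz\in Z_s$ and $t^{i'}z\in Z_{s'}$.*

*Proof.* Order the components of the graph of $s\mapsto s\cdot t$ by nondecreasing cycle length. Choose a base point on each cycle. For each unordered pair of distinct classes, fix a separating word $\zeta\{s,s'\}$ shorter than $n$.

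For $s\ne s'$, define a number $j$ as follows.

- **(I)** If $s\cdot t^j$ and $s'\cdot t^j$ eventually coincide, take the last $j$ for which they differ.
- **(II)** Otherwise take the least $j$ for which both lie on cycles and one is the base point of the later of their components, or of their common component.

The word $z\{s,s'\}=t^j\zeta\{s\cdot t^j,s'\cdot t^j\}$ separates $s$ and $s'$, and depends only on the unordered pair. Hence the sets
$$Z_s=\{t^iz\{s\cdot t^i,s'\}\mid i\le\ell(s),\ s'\ne s\cdot t^i\}$$
have the required separation property.

Each word of $Z_s$ has the form $t^k\zeta\{s\cdot t^k,s''\}$, where $k=i+j=O(n)$ and $s''=s'\cdot t^j$. It remains to count the pairs $(k,s'')$. Write $d=\mathrm{dep}(s)$ and $c=\mathrm{cyc}(s)$.

In case (I), $s''\cdot t=s\cdot t^{k+1}$ and $s''\ne s\cdot t^k$. For $k<d$, the class $s''$ determines $k$, giving at most $n$ pairs. For $k\ge d$, the class $s''$ is the root of a tree hanging off the cycle. If this tree has $\nu$ vertices, then $j<\nu$. Thus $d\le k\le d+2Kc+\nu$, and $s''$ determines $k$ modulo $c$. There are $O(\nu)$ choices of $k$. The trees are disjoint, so the total is $O(n)$.

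In case (II), let the component of $s'$ have $\gamma$ vertices and cycle length $c'$. Then
$$d\le k\le d+(2K+1)c+2\gamma .$$
If $s\cdot t^k$ is the designated base point, then $c\ge c'$ and $k$ is fixed modulo $c$. There are $O(1+\gamma/c)$ choices of $k$ and at most $c'$ choices of $s''$, giving $O(\gamma)$ pairs. Otherwise $s''$ is the base point of its component and $c\le c'\le\gamma$, which again gives $O(\gamma)$ pairs. Summing over the components gives $O(n)$. □

### 5.2 Proof of the Upper Bounds

Let $V$ range over $\emptyset$ and the finitely many languages $V_I$. For each $V$, fix a regular language $H$ and a nonempty word $t$ with $V\subseteq Ht^*$. If $e=e(\prec)$ is finite, choose $H$ of degree at most $e$.

A *stem* for $V$ is a word $fgv_1$ such that:

- $f$ is an anchor or $\lambda$;
- $|g|\le K$;
- $v_1\in H\cup\{\lambda\}$ and $|v_1|\le c_0n$, for a sufficiently large constant $c_0$.

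There are $O(n^{e+1})$ stems if $e$ is finite, and $2^{O(n)}$ in any case. Put
$$F_V=\{ut^i\mid u\text{ is a stem for }V,\ i\le\ell([u])\}.$$

**Lemma 11.** *If $P$ contains all live anchors, then every $w\in P$ is $\theta_L(P_w)$-equivalent to a word of $F_{V(w)}$.*

*Proof.* Write $\theta=\theta_L(P_w)$. Let $u$ be the longest prefix of $w$ that precedes $w$ and whose class is not pending at $w$. By (P), $u$ is $\theta$-equivalent to $f=f_{[u]}$. If there is no such prefix, put $u=f=\lambda$. If $|w|-|u|\le K$, replacing $u$ by $f$ gives a stem, and we are done.

Otherwise (L) gives $w=pv$ with $p=ug\prec w$ and $1\le|g|\le K$. The class $q=[p]$ is pending. It has no least element, because $p\prec w\preceq f_q$.

Consider a prefix of $w$ that extends $p$. If it precedes $w$, its class is pending, so it lies outside $I_q$. If it does not precede $w$, it lies outside $I_q$ because $w$ does. Thus $(p,v)$ avoids $I_q$, and Lemma 9 gives $v\in V(w)$. Write $v=v_0t^i$ with $v_0\in H$.

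**(Claim 1)** *There is $v_1\in H$ with $|v_1|\le c_0n$ such that $pv_0$ and $pv_1$ are $\theta$-equivalent.*

Consider the prefixes $v'$ of $v_0$ with $pv'\prec w$. They include $\lambda$, and by (L) they divide $v_0$ into pieces of length at most $K$. Label each by $[pv']$ and by the state reached on $v'$ in a fixed DFA for $H$. Equal labels give $\theta$-equivalent words $pv'$. Starting at the first position, jump to the last position with the same label, keep the next piece, and repeat. This preserves membership in $H$ and the $\theta$-class, and keeps $O(n)$ pieces.

**(Claim 2)** *For $s=[pv_0]$, the word $w$ is $\theta$-equivalent to $pv_0t^{i'}$ for some $i'\le\ell(s)$.*

Suppose that $i>\ell(s)$. Consider the proper prefixes of $pv_0t^{\ell(s)}$ that extend $pv_0t^{\mathrm{dep}(s)}$. By (L), at least $2\,\mathrm{cyc}(s)|t|$ of them precede $w$. Two of these have lengths congruent modulo $\mathrm{cyc}(s)|t|$. They are $\sim_L$-equivalent and hence $\theta$-equivalent. Completing the current copy of $t$ shows that $pv_0t^j$ and $pv_0t^{j'}$ are $\theta$-equivalent for some $j<j'\le\ell(s)$. We may therefore lower $i$ repeatedly by $j'-j$.

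By the two claims, $w$ is $\theta$-equivalent to $fgv_1t^{i'}$, where $[fgv_1]=s$. This word belongs to $F_{V(w)}$. □

**Lemma 12.** *The language $L$ has a characteristic sample whose words have length $O(n^2)$. It has $O(n^{e+2})$ examples if $e$ is finite, and $2^{O(n)}$ examples otherwise.*

*Proof.* For each $V$ and each stem $u$ for $V$, put the words $uZ_{[u]}$ into $C$ with their correct labels. Here the sets $Z_s$ are those for the word $t$ chosen for $V$. Also, for each live word that is an anchor or an anchor followed by one letter, add a shortest extension belonging to $L$. The stated bounds follow from Lemmas 9 and 10.

Let $S\sqsupseteq C$, and suppose that all merges before the scan of $w$ are correct. Then $\theta=\theta_L(P_w)$. Take $r\in P_w$ with $r\not\sim_Lw$.

By Lemma 11, $w$ is $\theta$-equivalent to a word of $F_{V(w)}$. So is $r$: by (P), either $r$ is $\theta$-equivalent to its anchor, or $V(r)=V(w)$ and Lemma 11 applies to $r$. By Lemma 10, these two words of $F_{V(w)}$ have extensions by a common suffix that occur in $C$ with opposite labels. Hence $\theta\vee(r,w)$ is inconsistent.

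It follows that all merges are correct. At the end, $\theta$ agrees with $\sim_L$ on $P$. The added extensions supply every live class, every transition between live classes, and every final state. The output therefore accepts $L$. □

### 5.3 Proof of the Lower Bounds

**Lemma 13.** *For every total order, $\chi(n)=\Omega(n^2)$.*

*Proof.* Put $u_i=a^iba$ and $v_j=a^jbb$. The language
$$L=\{u_iaba^i\mid 1\le i\le n\}\cup\{v_jbba^j\mid1\le j\le n\}$$
has size $O(n)$. The only word $u$ with $uaba^i\in L$ is $u_i$. Thus every prefix of $u_i$ is alone in its class, and the same holds for $v_j$.

Let $C$ be characteristic, and take $S=(L,C_-)$. For given $i,j$, put
$$N=\{u_ibba^j,\ v_jaba^i\},\qquad L'=L\cup N.$$
Then $u_i\sim_{L'}v_j$. The only live prefixes of words in $N$ are prefixes of $u_i$ or $v_j$, so $\sim_L$-equivalent words of $P$ remain $\sim_{L'}$-equivalent. Apply Lemma 8(c) with $\{r,w\}=\{u_i,v_j\}$. It shows that $C_-$ meets $N$. These $n^2$ sets $N$ are pairwise disjoint. □

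Now let $\prec$ be $K$-local. Fix compatible kinds $\kappa,\hat\kappa$ of words of length at least $K$, and let $h,\hat h$ be their first $K$ letters. Take $I$, $p_i=xy^iz$ and $\hat p_i=\hat x\hat y^i\hat z$ from Lemma 7. Call the words $g_i=p_ih$ and $\hat g_i=\hat p_i\hat h$ *gates*. They have two properties.

**(G1)** No word with a gate as a prefix belongs to $I$.

**(G2)** If $hv\in\kappa$, then $g_iv$ tends to $I$. The same holds with hats.

No gate $g$ is a prefix of $xy^\omega$. Otherwise fix $hv\in\kappa$. By (L), one of $K$ fixed extensions of $g$ would be $\preceq g_iv$ for infinitely many $i$, contrary to (G1) and (G2). The same argument applies to $\hat x\hat y^\omega$.

Consequently, prefix-comparable gates differ in length by less than $\max(|zh|,|\hat z\hat h|)$. For a large constant $B$, keep only the $g_i$ with $i\equiv0\pmod{2B}$ and the $\hat g_i$ with $i\equiv B\pmod{2B}$, and renumber them. We may now assume that all gates are distinct and pairwise prefix-incomparable. Their sets $G,\hat G$ are regular, and the lengths in both families increase by the same constant step.

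**Lemma 14.** *Let $X,\hat X$ be finite nonempty sets of nonempty words with $hX\subseteq\kappa$ and $\hat h\hat X\subseteq\hat\kappa$. Let $\sigma:X\to\Sigma^*$ and $\hat\sigma:\hat X\to\Sigma^*$, and put*
$$Y=\{v\sigma(v)\mid v\in X\},\qquad \hat Y=\{\hat v\hat\sigma(\hat v)\mid\hat v\in\hat X\}.$$
*Assume the following.*

1. *All words of $X$ begin with the same letter, and so do all words of $\hat X$.*
2. *$T_Y(v)=\{\sigma(v)\}$ for $v\in X$, and likewise with hats.*
3. *Each $\sigma(v)$ ends in $ba$, each $\hat\sigma(\hat v)$ ends in $b$, and these two words are never prefix-comparable.*
4. *$Y$ and $\hat Y$ have size $O(n)$.*
5. *For uniformly random $(v,\hat v)\in X\times\hat X$, each of $v\hat\sigma(\hat v)$ and $\hat v\sigma(v)$ equals any given word with probability at most $\mu$.*

*Then some language $L$ of size $O(n)$ satisfies $\chi(L)\ge n/\mu$.*

*Proof.* For $0\le\alpha<n$, let $G_\alpha=\{g_i\mid i\equiv\alpha\pmod n\}$, and define $\hat G_\alpha$ similarly. Choose letters $c,\hat c$ that do not begin words of $X,\hat X$, respectively. Put
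$$\eta_\alpha=cba^{2+\alpha},\qquad \hat\eta_\alpha=\hat cba^{2+n+\alpha},$$
$$L=GY\ \cup\ \hat G\hat Y\ \cup\ \bigcup_\alpha\bigl(G_\alpha\eta_\alpha\cup\hat G_\alpha\hat\eta_\alpha\bigr).$$

This language has size $O(n)$. For a prefix $u$ of a gate, $T_L(u)$ is determined by $T_G(u)$, $T_{\hat G}(u)$, and $|u|$ modulo $n$ times the constant step. For a live proper extension $u$ of a gate, $T_L(u)$ is a quotient of $Y$ or $\hat Y$, or a singleton $\{a^j\}$ or $\{ba^j\}$ with $j=O(n)$.

Inspecting the final run of $a$'s gives $G_\alpha=\{u\mid u\eta_\alpha\in L\}$, and likewise with hats. Therefore
$$u\sim_Lu'\ \Longrightarrow\ T_{G_\alpha}(u)=T_{G_\alpha}(u')\ \text{ and }\ T_{\hat G_\alpha}(u)=T_{\hat G_\alpha}(u').\tag{1}$$

Let $C$ be characteristic for $L$. We show that, for every triple $(\alpha,v,\hat v)$, the set $C_-$ meets
$$N=G_\alpha v\hat\sigma(\hat v)\ \cup\ \hat G_\alpha\hat v\sigma(v).$$
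Suppose that it does not. By (G2), choose $i\equiv\alpha\pmod n$ so large that $g_iv$ and $\hat g_i\hat v$ precede every word of $Pr(C_+)\setminus I$. Name these two words $r,w$, with $r\prec w$. Form $S$ by adding to $C$ the positive examples
$$A=g_iv\sigma(v),\qquad \hat A=\hat g_i\hat v\hat\sigma(\hat v).$$

By (G1), every word of $P_w\cup\{w\}$ is of one of three sorts:

- (i) a prefix of a gate;
- (ii) a prefix of $A$ properly extending $g_i$;
- (iii) a prefix of $\hat A$ properly extending $\hat g_i$.

By (1), a word of sort (i) is equivalent only to words of that sort. Two distinct words $u,u'$ of sort (ii) are inequivalent, since one extends the other and $T_L(u),T_L(u')$ are finite and nonempty. The same holds for sort (iii). Finally, nonempty words of $T_L(u)$ end in $a$ when $u$ has sort (ii), and in $b$ when it has sort (iii). The only possible equivalence between these two sorts is therefore $A\sim_L\hat A$. In particular, no word of $P_w$ is equivalent to $w$.

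Put $L'=L\cup N$. For $u$ of sort (i),
$$T_N(u)=T_{G_\alpha}(u)\,v\hat\sigma(\hat v)\ \cup\ T_{\hat G_\alpha}(u)\,\hat v\sigma(v).$$
Assumption 3 gives $T_N(A)=T_N(\hat A)=\emptyset$. Together with (1), this shows that $\sim_L$-equivalent words of $P_w$ are $\sim_{L'}$-equivalent. Assumption 2 gives
$$T_{L'}(r)=T_{L'}(w)=\{\sigma(v),\hat\sigma(\hat v)\}.$$
Since $S$ is a sample of $L'$, this contradicts Lemma 8(c).

Now choose $(\alpha,v,\hat v)$ uniformly at random. A fixed word has at most one gate as a prefix, and that gate determines the family and $\alpha$. The word thus belongs to $N$ with probability at most $\mu/n$. Hence $\mathrm{card}(C_-)\ge n/\mu$. □

**Lemma 15.** *Let $\prec$ be local, with rank $e$. Then $\chi(n)=\Omega(n^{e+2})$ if $e$ is finite, and $\chi(n)=2^{\Omega(n)}$ otherwise.*

*Proof.* Lemma 13 covers $e=0$.

If $e=\infty$, some kind $\kappa$ inside some $V_I$ is not sparse. After unrolling, it contains $hu_0\{t_1,t_2\}^*u_1$, where $u_0\ne\lambda$ and $t_1,t_2$ are distinct words of equal length. Apply Lemma 14 with
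$$\hat\kappa=\kappa,\qquad X=\hat X=u_0\{t_1,t_2\}^nu_1,\qquad\sigma\equiv aba,\qquad\hat\sigma\equiv b,\qquad\mu=2^{-n}.$$

Let $1\le e<\infty$. Take the normalized patterns with $e$ loops given by Lemma 6, using the same pattern twice in the closed case. Their kinds are compatible. Delete their initial $K$ letters, and let $X,\hat X$ consist of the words whose exponents $k_1,\dots,k_e$ and $\hat k_1,\dots,\hat k_e$ are all less than $n$.

In the closed case put $\tau=a$ and $\hat\tau=b$. In the open case let $\tau,\hat\tau$ be the two last loops. In both cases they are distinct words of equal length. Define
$$\sigma(v)=\tau^{\,n-k_e}ba,\qquad\hat\sigma(\hat v)=\hat\tau^{\,n-\hat k_e}b.$$

Assumptions 1 and 3 of Lemma 14 are immediate. Assumption 2 holds in the closed case because $X$ is prefix-free. In the open case, words with different tuples $(k_1,\dots,k_{e-1})$ are prefix-incomparable, and $v\sigma(v)$ depends only on that tuple. So assumption 2 holds there too.

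For assumption 4, unroll each loop into a chain of length $O(n)$. For each loop except the last, let all exits share the following factor $u_j$. In the closed case, the exits of the last loop use separate copies of $u_e$ and enter one chain for $\tau^nba$ at the appropriate positions. In the open case, the last part is the single path $\tau^nba$. This gives a DFA with $O(n)$ states, and the same construction works with hats.

Finally, the word $v\hat\sigma(\hat v)$ determines $k_1,\dots,k_e$ and $\hat k_e$. In the closed case this follows from prefix-freeness. In the open case, first recover $k_1,\dots,k_{e-1}$ and then parse $\tau^{k_e}\hat\tau^{\,n-\hat k_e}b$ into blocks of equal length. The word $\hat v\sigma(v)$ is treated symmetrically. We may therefore take $\mu=n^{-e-1}$.

In each case the target has size $O(n)$, so rescaling $n$ gives the stated bound. □

### 5.4 Proof of the Necessity of Locality

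**Lemma 16.** *If $\prec$ is not local, some regular language has no characteristic sample.*

*Proof.* **(I)** Suppose that $\prec$ has no least element. Lemma 2 gives a decreasing sequence $xy^iz$ coinitial in $\Sigma^*$. Let $L$ consist of the words whose length is divisible by $2|y|$. Every word is live, and consecutive terms of the sequence are inequivalent.

Suppose that $C$ is characteristic and that its words have length at most $N$. Choose two consecutive terms preceding all words of length at most $N$, and add positive extensions of both to $C$. Let $w$ be the first word of $P$ that is not equivalent to $w_0$. All words of $P_w\cup\{w\}$ are longer than $N$. Every negative example is therefore alone in its class under $\theta_L(P_w)\vee(w_0,w)$. This congruence is consistent, contrary to Lemma 8(c).

**(II)** Suppose that $\prec$ has a least element $o$. Take $x,y,z$ from Lemma 4, put $k=|o|+1$, and let
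$$L=\{o,oa\}\cup\{xy^iz\mid i\ge k\}.$$
Call the prefixes of $xy^\omega$ *ray words*. These are exactly the words $u$ for which $T_L(u)$ is infinite.

Distinct ray words shorter than $x$ are inequivalent. Otherwise, replacing the longer one by the shorter one in $xy^kz$ would give a word of $L$ with length strictly between $|oa|$ and $|xy^kz|$.

Suppose that $C$ is characteristic. Choose $i\ge k$ so that $xy^i$ is longer than all words of $C$, and put
$$w=xy^iz,\qquad S=(C_+\cup\{o,w\},\ C_-).$$
By Lemma 8, the congruence before the scan of $w$ is $\theta_L(P_w)$.

By Lemma 4, every prefix of $w$ in $P_w$ is shorter than $x$. All words of $P_w$ are shorter than $xy^i$, so its ray words are exactly its prefixes of $w$. None of these is equivalent to another word of $P_w$. Thus no nontrivial generating pair of $\theta_L(P_w)$ contains a prefix of $w$, and $w$ is alone in its class.

In the current automaton, the state of $w$ is therefore reached only by $w$. It has no outgoing transitions, because $w$ is the longest word of $P$. The first candidate for merging is the final state containing $o$. This merge requires no folding. It changes neither the run nor the rejection of any negative example, since these examples are shorter than $w$.

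The algorithm therefore performs the merge. However, $oa\in L$, whereas $wa\notin L$ because $|y|\ge2$. This contradicts Lemma 8(b). □

### 5.5 Proof of Theorem 1

Lemma 16 gives case 1. Lemmas 12 and 15 give cases 2 and 3, including identification and the bound on word lengths. Computability follows from Lemmas 4 and 7.

It remains to give examples. Let $a$ be the least letter.

**Case 1.** Order words by decreasing length, breaking ties lexicographically. This automatic order is not local.

**Case 2.** The lexicographic order is 1-local, and $I=a^*$ is a cut. The sequence $p_i=a^ib$ is a witness for every word, so $V_I=\Sigma^*$.

**Case 3.** Fix $e\ge0$. List first, lexicographically, the words with at most $e+1$ letters other than $a$. Then list the remaining words length-lexicographically. This order is automatic and 1-local.

Every cut contains $a^*$ and omits some word of the first part. Hence every word of every $V_I$ has at most $e$ letters other than $a$. For $I=a^*$, all such words belong to $V_I$, with witness $a^ib$.

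This language is contained in $Ha^*$, where $H$ consists of its words that do not end in $a$ and has degree $e$. For $e\ge1$ it also contains the closed pattern $(a^*b)^e$. Its rank is therefore $e$, and so is the rank of the order. □

## 6 Conclusions

For RPNI with folding and an automatic SMS, locality decides whether identification is guaranteed, and the rank decides the worst-case number of examples required. In particular, it is decidable whether such an SMS identifies $\mathcal{REG}$ from data of polynomial total length.

### 6.1 Natures of State-Merging Algorithms

The second condition proposed in [3] asks that, beyond some point in the order, each word be scanned after its parent. With folding and an automatic SMS, the exact requirement is an earlier ancestor at bounded distance. Keeping merges near the already processed part of the tree is thus necessary for convergence in this class.

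The cost of convergence has a different source. At a cut, a new example can always be scanned before all old examples that lie outside the cut. The characteristic sample must then supply evidence along the paths in $V_I$. Paths that differ only in the number of final repetitions of one fixed word can share their evidence, which explains the definition of rank. A well-order has no cuts, so every local automatic well-order attains the optimal bound $\Theta(n^2)$.

### 6.2 Future Works

Our classification does not cover non-automatic orders, and it does not address the conjecture of [3] about the algorithm without folding. It would also be useful to determine the exact total length of optimal characteristic samples. For finite rank $e$, our results place it between $\Omega(n^{e+2})$ and $O(n^{e+4})$.
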